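\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Monotonicity of the error in the normal approximation to\\ the length of a Ewens partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the length of a Ewens partition of $n$ with parameter $\theta$.
We ask whether one more observation reduces the Kolmogorov error of the normal approximation to $K$.
Suppose first that $K$ is standardized by its exact mean and variance.
For all sufficiently large $\theta$, the error strictly decreases at every $n$ with $\theta+1.28\le n\le c^\star\theta+1.90$, where $c^\star=2.16258\cdots$ is the exceptional ratio in Tsukuda's error bounds, and we determine the best possible additive constants.
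On either side of this window the error increases for a positive proportion of sample sizes, whose limit as $\theta\to\infty$ is computed.
For every fixed $\theta$, it increases on a set of logarithmic density $1/6$.
Inexact standardizations behave differently.
For fixed $\theta$, Tsukuda's approximate moments always make the error eventually decreasing, and the classical standardization by $\theta\log n$ does so if and only if $\theta\le1.340\cdots$.
\end{abstract}

\section{Introduction}\label{sec:1}

For a positive integer $n$ and $\theta>0$, let $K=K_{n,\theta}$ be the length, that is, the number of blocks, of a Ewens partition of $n$.
Its generating function is
\begin{equation}\label{pgf}
{\rm E}[x^K]=\prod_{i=0}^{n-1}\frac{\theta x+i}{\theta+i},
\end{equation}
so $K$ is distributed as a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, $0\le i<n$.
It counts the allelic types in a sample of size $n$ from the neutral model of Ewens \cite{Ew}, the distinct values in a sample from a Dirichlet process and, when $\theta=1$, the cycles of a uniform random permutation.

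Three standardizations of $K$ are in use. In the notation of Tsukuda \cite{Ts19}, they are
\[
X=\frac{K-\mu_0}{\sigma_0},\qquad Y=\frac{K-\mu_T}{\sigma_T},\qquad Z=\frac{K-\theta\log n}{\sqrt{\theta\log n}}\qquad(n\ge2),
\]
where $\mu_0={\rm E}[K]$, $\sigma_0^2={\rm var}(K)$,
\[
\mu_T=\theta\log\Big(1+\frac n\theta\Big)\quad\text{and}\quad\sigma_T^2=\theta\Big\{\log\Big(1+\frac n\theta\Big)-\frac n{n+\theta}\Big\}.
\]
Let $\Phi$ be the standard normal distribution function, put
\[
\Delta^X_{n,\theta}=\sup_{x\in\mathbb R}|{\rm P}(X\le x)-\Phi(x)|,
\]
and define $\Delta^Y_{n,\theta}$ and $\Delta^Z_{n,\theta}$ in the same way.

For fixed $\theta$, the asymptotic normality of $Z$ is due to Goncharov \cite{Go} ($\theta=1$) and Watterson \cite{Wa}.
Edgeworth expansions were studied by Yamato \cite{Ya} and by Kabluchko, Marynych and Sulzbach \cite{KMS}.
Tsukuda \cite{Ts19} allowed $\theta$ to grow with $n$ and proved that $\Delta^X_{n,\theta}$ and $\Delta^Y_{n,\theta}$ are $O(1/\sigma_0)$.
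He also gave a matching lower bound for $\Delta^X_{n,\theta}$, except when $n/\theta$ tends to the constant $c^\star$ at which the limiting skewness of $K$ changes sign.
Berry--Esseen bounds with $\theta$ proportional to $n$ have since been obtained for the Ewens--Pitman model \cite{CDF,Ri}.

The rate $1/\sigma_0$ decreases in $n$.
The problem considered here is whether the error itself does: \emph{for a given population, does one more observation improve the normal approximation?}
We show that, for $X$ and large $\theta$, it always does on a window that is approximately $\theta<n<c^\star\theta$, and that it fails to do so with positive frequency on both sides.
The exceptional constant of \cite{Ts19} is thus the point at which monotone improvement ends.
We also answer the question for $Y$ and, when $\theta$ is fixed, for $Z$.

To our knowledge the question has not been considered for $K$.
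Monotonicity in the central limit theorem holds for the entropy of i.i.d.\ sums \cite{ABBN} and can fail for the quadratic Wasserstein distance \cite{SST}; for the Poisson approximation, see \cite{Pi}.
The works closest to ours in method use several terms of Esseen's lattice expansion \cite{Es45}, or of its local version.
They concern the oscillation of binomial coverage probabilities \cite{BCD}, the monotonicity of binomial probabilities at integer means \cite{Ja}, and the mode of $K$ \cite{KMS}.
From \cite{KMS} we take the idea of maximizing a parabola over the integers, which produces a periodic second-order term.

Subtracting two such expansions does not solve our problem.
For fixed $\theta$, one step changes the error by $O(n^{-1}(\log n)^{-3/2})$, whereas the remainders are powers of $1/\log n$.
We therefore combine the expansion with an exact recursion in $n$ and Lindeberg's replacement of the new summand.
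This gives a formula for the increment whose remainder is proportional to the variance of that summand (Lemma \ref{lem:step}).

\subsection{Terminology and asymptotic regimes}

Given $\theta$, an integer $n\ge2$ is an \emph{ascent} for $X$ if $\Delta^X_{n+1,\theta}>\Delta^X_{n,\theta}$, and a \emph{descent} if $\Delta^X_{n+1,\theta}<\Delta^X_{n,\theta}$.
The same words are used for $Y$ and $Z$.
When counting the ascents $n\le N$, we either fix $\theta$, or let both $N$ and $\theta$ tend to infinity in one of the regimes used in \cite{Ts19}:
\begin{itemize}
\item Case A: $N/\theta\to\infty$;
\item Case B: $N/\theta\to c\in(0,\infty)$;
\item Case C1: $N/\theta\to0$ and $N^2/\theta\to\infty$.
\end{itemize}
We write $x_+=\max(x,0)$, and $\dist x$ for the distance from $x$ to $\mathbb Z$. For $x>0$, put
\[
q(x)=\frac x{1+x},\qquad \ell(x)=\log(1+x)-q(x),
\]
\[
\rho(x)=1-\frac{q(x)^2}{\ell(x)},\qquad g(x)=\frac{3\log(1+x)}x-\frac{x+2}{x+1}.
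\]
Let $\psi=\Gamma'/\Gamma$, and define $c^\star$, $c^\circ$ and $\theta^\circ$ as the positive solutions of
\[
\rho(c^\star)=0,\qquad g(c^\circ)=0,\qquad \theta^\circ\psi(\theta^\circ)=-\tfrac16 .
\]
Numerically, $c^\star=2.16258\cdots$, $c^\circ=4.063\cdots$ and $\theta^\circ=1.340\cdots$.

\begin{rem}\label{rem:roots}
Each solution is unique.
Since $(\ell-q^2)'(x)=x(x-1)/(1+x)^3$, the function $\rho$ has one zero, which is simple; also $\rho(0+)=-1$ and $\rho(\infty)=1$.
With $v=\log(1+x)$ we have $xg(x)=3v-2\sinh v$, so $g$ has one zero, which is simple; also $g(0+)=1$ and $g(\infty)=-1$.
Finally, $\theta\psi(\theta)=-1+\psi(1)\theta+\sum_{j\ge1}\theta^2/\{j(j+\theta)\}$ is convex, starts at $-1$ and tends to infinity.
\end{rem}

\section{Main results}\label{sec:2}

We first give ranges that contain no ascents, then the frequency of ascents for large $\theta$, and finally the results for fixed $\theta$.
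All proofs are in Section \ref{sec:4}.

\subsection{Ranges of monotone decrease}\label{ss21}

With $r=(4\log2-2)^{-1}-1$ and $q_\star=q(c^\star)=0.6838\cdots$, define
\begin{align*}
u_-&=\frac{2+9r+5r^2}4=1.270\cdots,\\
u_+&=\frac{-35+244q_\star+124q_\star^2-480q_\star^3}{240\,q_\star(1-q_\star)(2q_\star-1)}=1.905\cdots.
\end{align*}

\begin{thm}\label{thm1}
Let $\varepsilon>0$.

(i) For all sufficiently large $\theta$, every integer $n$ with
\[
\theta+u_-+\varepsilon\le n\le c^\star\theta+u_+-\varepsilon
\]
is a descent for $X$.

(ii) Neither constant can be improved. There are arbitrarily large $\theta$ for which $X$ has an ascent within $\varepsilon$ of $\theta+u_-$, and arbitrarily large $\theta$ for which it has one within $\varepsilon$ of $c^\star\theta+u_+$.

(iii) There is an absolute constant $C$ such that, for all sufficiently large $\theta$, the interval $[c^\star\theta,c^\star\theta+C]$ contains an ascent for $X$.
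\end{thm}

\begin{rem}
The window has a simple meaning.
The Bernoulli variable added at step $n+1$ is positively skewed when $n>\theta$, while $K$ stays negatively skewed until $n$ is about $c^\star\theta$.
In the window, therefore, the new summand is skewed against the sum.
\end{rem}

For the approximate moments, the range of decrease is a half-line.

\begin{thm}\label{thm2}
There is an absolute constant $C$ such that $n$ is a descent for $Y$ whenever $n\ge c^\circ\theta+C$ and ${\rm var}(K_{n,\theta})\ge C$.
\end{thm}

\subsection{The proportion of ascents}\label{ss22}

Define
\[
d_X(x)=\begin{cases}0&(1\le x\le c^\star),\\[1mm] \dfrac{|x-1|}{3(x+1)(1+|\rho(x)|)}&(\text{otherwise}),\end{cases}
\qquad
d_Y(x)=\frac{g(x)_+}{3\{1+q(x)-\rho(x)\}}.
\]

\begin{thm}\label{thm3}
Let $N\to\infty$ and $\theta\to\infty$. Then
\[
\frac{\#\{n\le N: n\text{ is an ascent for }X\}}N\to
\begin{cases}1/6&{\rm(Case\ A)},\\ c^{-1}\int_0^cd_X(x)\,dx&{\rm(Case\ B)},\\ 1/6&{\rm(Case\ C1)},\end{cases}
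\]
and
\[
\frac{\#\{n\le N: n\text{ is an ascent for }Y\}}N\to
\begin{cases}0&{\rm(Case\ A)},\\ c^{-1}\int_0^cd_Y(x)\,dx&{\rm(Case\ B)},\\ 1/6&{\rm(Case\ C1)}.\end{cases}
\]
\end{thm}

\begin{rem}
The function $d_X$ is positive outside $[1,c^\star]$, and $d_Y$ is positive on $(0,c^\circ)$.
On the scale of $\theta$, Theorems \ref{thm1} and \ref{thm2} therefore give all the ranges of monotone decrease.
The frequency $d_X$ vanishes continuously at $1$, but jumps from $0$ to $0.1225\cdots$ at $c^\star$.
\end{rem}

\subsection{Fixed $\theta$}\label{ss23}

The logarithmic density of a set $A$ of positive integers is the limit of $(\log N)^{-1}\sum_{n\in A,\,n\le N}1/n$.

\begin{thm}\label{thm4}
Fix $\theta>0$.

(i) There is a constant $C_\theta$ such that every large $n$ is an ascent for $X$ if $\dist{\mu_0}\le\frac1{12}-C_\theta/\log n$, and a descent if $\dist{\mu_0}\ge\frac1{12}+C_\theta/\log n$.
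The ascents have logarithmic density $1/6$. Moreover,
\begin{equation}\label{recover}
\limsup_{n\to\infty}\frac{\max\{n':\Delta^X_{n',\theta}\ge\Delta^X_{n,\theta}\}}n=\exp\Big(\frac1{3\theta}\Big).
\end{equation}

(ii) Every large $n$ is a descent for $Y$.

(iii) If $\theta\le\theta^\circ$, every large $n$ is a descent for $Z$.
If $\theta>\theta^\circ$, the ascents for $Z$ have logarithmic density $1/\{6+6\theta\psi(\theta)\}$.
\end{thm}

\begin{rem}
For the cycles of a uniform permutation, the error in Goncharov's theorem is thus eventually decreasing.
With the exact moments it is not: infinitely often, enlarging $n$ by $39\%$ makes the approximation worse.
\end{rem}

\section{Some preliminary results}\label{sec:3}

\subsection{The error for a Bernoulli sum}\label{ss31}

Let $S$ be any sum of $n$ independent Bernoulli variables, with cumulants $\kappa_j$.
We compare it with the distribution function $H(y)=\Phi((y-a)/b)$, and write
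\[
s=\kappa_1-a,\qquad w=b^2-\kappa_2,\qquad \rho_j=\kappa_j/b^2,
\]
\[
e(k)={\rm P}(S\le k)-H(k),\qquad D=\sup_{k\in\mathbb Z}e(k).
\]
In Subsections \ref{ss31} and \ref{ss32}, we assume that $|s|,|w|\le M$ and that $b$ is sufficiently large in terms of $M$; implied constants depend only on $M$.
Since $|\kappa_3|\le\kappa_2$, we may assume $|\rho_3|\le21/20$.
Let $\phi=\Phi'$, $\phi_0=\phi(0)$ and
\begin{align*}
\alpha&=\tfrac12-s,\qquad h=\alpha+\frac{\rho_3}6,\qquad\lambda=\alpha+\frac{\rho_3}2,\\
\beta&=\frac1{24}+\frac w2-\frac{\alpha^2}2-\frac{\alpha\rho_3}2-\frac{5\rho_3^2}{24}+\frac{\rho_4}8,\\
\gamma&=\lambda\Big(\frac1{24}+\frac w2\Big)-\frac{\alpha^3}6-\frac{\alpha^2\rho_3}4-\frac{5\alpha\rho_3^2}{24}-\frac{35\rho_3^3}{432}+\frac{\alpha\rho_4}8+\frac{5\rho_3\rho_4}{48}-\frac{\rho_5}{40}.
\end{align*}
These quantities are bounded, by Lemma \ref{lem:edge}.

\begin{lem}\label{lem:max}
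(i) It holds that $D\le\phi_0\max(h,2/5)/b+O(b^{-2})$.

(ii) Suppose that $h\ge2/5$. Then $\lambda\ge1/20$, every maximizer of $e$ is $a+O(1)$, and
\begin{equation}\label{Dexp}
D=\frac{\phi_0h}b+\frac{\phi_0}{b^3}\Big\{\gamma+\frac{\beta^2}{2\lambda}-\frac\lambda2\dist{a+\beta/\lambda}^2\Big\}+O(b^{-5}).
\end{equation}
Moreover, with $m=a+\frac12+\beta/\lambda$, we have for integers $k=a+O(1)$
\begin{equation}\label{diff}
e(k)-e(k-1)=\frac{\phi_0\lambda}{b^3}\{m-k+O(b^{-2})\}.
\end{equation}
\end{lem}

\begin{proof}
We use Lemma \ref{lem:edge} and its functions $f_j$.
If $h\ge2/5$, then $\lambda\ge h-|\rho_3|/3\ge1/20$. Since $x^2/2\le{\rm e}^{x^2/2}-1$,
\begin{equation}\label{gap}
f_1(0)-f_1(x)=\phi(x)\Big\{h({\rm e}^{x^2/2}-1)+\frac{\rho_3x^2}6\Big\}\ge\frac{\phi_0-\phi(x)}{20}.
\end{equation}
As $f_1$ increases with $h$, this proves (i).

For (ii), put $y_k=\min(|k-a|,b)$. Since $f_2$ is odd, $f_2(x)=O(\min(|x|,1))$. Hence \eqref{gap} gives, with an absolute $c_1>0$,
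\[
b^3e(k)\le\phi_0hb^2-c_1y_k^2+O(1+y_k).
\]
At the integer nearest to $a$ we have $b^3e(k)=\phi_0hb^2+O(1)$. Thus $y_k=O(1)$ at every maximizer.
For bounded $y=k-a$, Taylor's formula, the parities of the $f_j$ and $f_1''(0)=-\phi_0\lambda$ give
\[
e(k)=\frac{\phi_0h}b+\frac{\phi_0}{b^3}\Big(\gamma+\beta y-\frac{\lambda y^2}2\Big)+O(b^{-5}).
\]
Maximizing over $k$ yields \eqref{Dexp}, and taking differences yields \eqref{diff}.
\end{proof}

\subsection{The effect of one more summand}\label{ss32}

Let $\hat S=S+\xi$, where $\xi$ is an independent Bernoulli variable with mean $p\in(0,1)$, and let $q=1-p$.
We compare $\hat S$ with $\hat H(y)=\Phi((y-\hat a)/\hat b)$ and mark the corresponding quantities with a hat. Assume that
\begin{equation}\label{slow}
|\hat s-s|+|\hat w-w|\le Mpq/b^2,
\end{equation}
and put
\[
\eta=\frac{q-p}6-\frac{b^2(\hat s-s)}{pq}.
\]
Let $T_p$ be the function of period one with $T_p(\tau)=\min\{\tau/q,(1-\tau)/p\}$ on $[0,1]$.

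\begin{lem}\label{lem:step}
If $h\ge9/20$, then, uniformly in $p$,
\[
\hat D-D=\frac{\phi_0pq}{b^3}\Big\{\eta-\lambda T_p\big(m+O(b^{-2})\big)+O(b^{-2})\Big\}.
\]
\end{lem}

\begin{proof}
Conditioning on $\xi$ gives the exact identity
\begin{equation}\label{rec}
\hat e(k)=qe(k)+pe(k-1)+L(k),\qquad L(k)={\rm E}[H(k-\xi)]-\hat H(k).
\end{equation}
Since $\hat h=h+O(b^{-2})$, Lemma \ref{lem:max}-(ii) applies to both sums.
Choose an interval $W$ of bounded length around $a$ that contains the maximizers of $e$ and $\hat e$ and all integers within distance $3$ of $m$.

We first evaluate $L$ on $W$. Let $G$ be normal with mean $p$ and variance $pq$, and expand $H$ around $k-p$.
The first two moments of $\xi$ and $G$ agree, and their fourth and fifth absolute central moments are $O(pq)$.
Also $H'''(k-p)=-\phi_0b^{-3}+O(b^{-5})$, and $H^{(4)}(y)=O(|y-a|b^{-5})$ for all real $y$. Therefore
\[
{\rm E}[H(k-\xi)]-{\rm E}[H(k-G)]=\frac{\phi_0pq(q-p)}{6b^3}+O(pq\,b^{-5}).
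\]
Next, $\hat a=a+p-(\hat s-s)$ and $\hat b^2=b^2+pq+\hat w-w$, so \eqref{slow} gives
\[
{\rm E}[H(k-G)]-\hat H(k)=\Phi\Big(\frac{k-a-p}{\sqrt{b^2+pq}}\Big)-\Phi\Big(\frac{k-\hat a}{\hat b}\Big)=-\frac{\phi_0(\hat s-s)}b+O(pq\,b^{-5}).
\]
Hence $L(k)=\phi_0pq\,b^{-3}\{\eta+O(b^{-2})\}$ on $W$.

By \eqref{diff}, $e$ is strictly concave on $W$ and its neighbours. Let $j$ maximize $e$, and put
\[
v_1=e(j)-e(j-1)\ge0,\qquad v_2=e(j)-e(j+1)\ge0,\qquad\tau=\frac{v_1}{v_1+v_2}.
\]
On $W$, the sequence $qe(k)+pe(k-1)$ increases up to $k=j$ and decreases from $k=j+1$. Its maximum is therefore
\[
D-\min(pv_1,qv_2)=D-pq(v_1+v_2)T_p(\tau).
\]
By \eqref{diff}, $v_1+v_2=\phi_0\lambda b^{-3}\{1+O(b^{-2})\}$ and $\tau=m-j+O(b^{-2})$.
Since $0\le T_p\le1$, the assertion follows from \eqref{rec}.
\end{proof}

We now pass to the two-sided error $\Delta=\sup_y|{\rm P}(S\le y)-H(y)|$.
A superscript $+$ refers to $(S,a,b)$, and a superscript $-$ to the reflected triple $(n-S,n-a,b)$.
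Then $\Delta=\max(D^+,D^-)$.
Reflection changes the signs of $s$, $\rho_3$, $\rho_5$ and $\eta$, interchanges $p$ and $q$, and preserves $w$ and $\rho_4$. In particular,
\[
h^\pm=\tfrac12\pm\nu,\qquad\text{where}\quad\nu=\frac{\rho_3}6-s.
\]
If $\nu\neq0$, put
\[
\omega=\sgn\nu,\qquad z=\frac{\omega\eta}{\lambda^\omega},\qquad \bar m=a+\frac12+\frac{\omega\beta^\omega}{\lambda^\omega}.
\]

\begin{lem}\label{lem:crit}
There is a constant $C_M$ such that the following hold when $|\nu|\ge C_Mb^{-2}$.

(i) $\Delta=D^\omega$ and $\hat\Delta=\hat D^\omega$.

(ii) If $z\le-C_Mb^{-2}$, then $\hat\Delta<\Delta$.

(iii) Suppose that $z\le1$, and that modulo one $\bar m$ is at distance at least $C_Mb^{-2}$ from both $-pz_+$ and $qz_+$.
Then $\hat\Delta>\Delta$ if $\bar m\in(-pz_+,qz_+)$ modulo one, and $\hat\Delta<\Delta$ otherwise.
\end{lem}

\begin{proof}
If $|\nu|\le1/10$, then \eqref{Dexp} applies with both signs and gives $D^+-D^-=2\phi_0\nu/b+O(b^{-3})$.
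If $|\nu|>1/10$, the two parts of Lemma \ref{lem:max} give $D^\omega>D^{-\omega}$.
Since $\hat\nu=\nu+O(b^{-2})$, (i) follows.

We have $T_q(-\tau)=T_p(\tau)$, and $m^\omega\equiv\omega\bar m$ modulo one. So Lemma \ref{lem:step} gives, for either sign,
\[
\hat\Delta-\Delta=\frac{\phi_0\lambda^\omega pq}{b^3}\Big\{z-T_p\big(\bar m+O(b^{-2})\big)+O(b^{-2})\Big\}.
\]
As $T_p\ge0$, this proves (ii).
For $z\le1$, the set $\{T_p<z\}$ is the arc $(-pz_+,qz_+)$.
Both slopes of $T_p$ exceed one in absolute value, so $|T_p(\tau)-z|$ is at least the distance from $\tau$ to the endpoints of this arc. This proves (iii).
\end{proof}

\begin{rem}
For a binomial law with irrational $p$, standardized by its exact moments, Lemma \ref{lem:crit} and the equidistribution of $np$ show that the ascents have density $|q-p|/\{3(1+|q-p|)\}$.
\end{rem}

\subsection{Evaluations for the cumulants of $K$}

From now on $S=K_{n,\theta}$ and $\hat S=K_{n+1,\theta}$.
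By \eqref{pgf}, $p=\theta/(n+\theta)$ and $q=q(n/\theta)$. We write $\ell=\ell(n/\theta)$.

\begin{lem}\label{lem:cum}
(i) Uniformly in $n$ and $\theta$, the cumulants $\kappa_1,\ldots,\kappa_5$ differ by $O(1)$ from
\[
\mu_T,\qquad\theta\ell,\qquad\theta(\ell-q^2),\qquad\theta(\ell-2q^3),\qquad\theta(\ell-q^2+4q^3-6q^4),
\]
respectively.

(ii) Uniformly in $n$ and $\theta$, the cumulants $\kappa_1,\kappa_2,\kappa_3$ differ by $O(1/\theta)$ from
\[
\mu_T+\frac q2,\qquad\theta\ell-\frac{pq}2,\qquad\theta(\ell-q^2)-\frac{pq(q-p)}2.
\]

(iii) For fixed $\theta$, $\kappa_1=\theta\log n-\theta\psi(\theta)+O(1/n)$, and each $\kappa_j-\kappa_1$ converges as $n\to\infty$.
\end{lem}

\begin{proof}
We have $\kappa_j=\sum_{i=0}^{n-1}k_j(i/\theta)$, where $k_j(x)$ is the $j$th cumulant of a Bernoulli variable with mean $1/(1+x)$.
For mean $p$, the first five cumulants are
\[
p,\qquad pq,\qquad pq(q-p),\qquad pq(1-6pq),\qquad pq(q-p)(1-12pq).
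\]
The substitution $dx=dq/p^2$ shows that the expressions in (i) are $\theta\int_0^{n/\theta}k_j(x)\,dx$.
Since $k_j'$ and $k_j''$ are integrable on $[0,\infty)$, the rectangle rule gives (i) and the trapezoidal rule gives (ii).
Part (iii) follows from $\kappa_1=\theta\{\psi(n+\theta)-\psi(\theta)\}$ and $k_j(x)-k_1(x)=O((1+x)^{-2})$.
\end{proof}

\begin{lem}\label{lem:three}
The bounds $|s|,|w|\le M$ and \eqref{slow} hold for $X$ and $Y$ with an absolute $M$, and for $Z$ with $M$ depending on $\theta$. Moreover, the following hold for large $b$.

(i) For $X$, we have $\rho_3=\rho(n/\theta)+O(b^{-2})$, $\nu=\rho_3/6$ and, if $\rho_3\ne0$,
\[
z=\frac{(q-p)\sgn\rho_3}{3(1+|\rho_3|)}.
\]

(ii) For $Y$, we have $\rho_3=\rho(n/\theta)+O(b^{-2})$, $\nu\le-1/7$ and
\[
z=\frac{g(n/\theta)}{3(1+2s-\rho_3)}+O(b^{-2})\le1.
\]

(iii) For $Z$ with $\theta$ fixed, $s=-\theta\psi(\theta)+O(1/n)$, $\rho_j\to1$ and $\eta\to1/6$. Also $w$ converges, and $w\ge1-s$.
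\end{lem}

\begin{proof}
Lemma \ref{lem:cum} gives the bounds on $s$ and $w$ and the statements on $\rho_j$.
For $X$ we have $s=w=\hat s=\hat w=0$, and (i) follows.

For $Y$ we have $b^2=\int_0^nv(x)\,dx\le n/4$, where $v(x)=\theta x/(\theta+x)^2$.
Since $v(n)=pq$ and $|v'(x)/v(x)|\le1/x$,
\[
\hat w-w=\int_n^{n+1}\{v(x)-v(n)\}\,dx=O(pq/n).
\]
Also,
\[
\hat s-s=p-\theta\log\Big(1+\frac1{n+\theta}\Big)=\frac{pq}{2n}\{1+O(1/n)\}.
\]
This proves \eqref{slow}, and shows that
\[
-6\eta=3b^2/n-(q-p)+O(1/n)=g(n/\theta)+O(b^{-2}).
\]
Convexity of $k_1$ gives $s\ge q/2$, and comparison of the summands gives $\kappa_3\le(2q-1)\kappa_2$.
Hence $\nu\le-(1+q)/6+O(b^{-2})$, so $\omega=-1$. Furthermore,
\[
\lambda^-=(1+2s-\rho_3)/2\ge1/2+O(b^{-2}).
\]
As $3b^2/n-(q-p)\le7/4$, we obtain $z\le1$, and (ii) follows.

For $Z$ we have $w=\sum_{i=0}^{n-1}\theta^2/(\theta+i)^2-s$ and $\hat s-s=p-\theta\log(1+1/n)=O(n^{-2})$.
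Thus $\hat w-w=O(n^{-2})$ as well, while $pq/b^2\sim1/(n\log n)$. This gives \eqref{slow} and (iii).
\end{proof}

\section{Proofs of the results in Section \ref{sec:2}}\label{sec:4}

\subsection{Proofs of the results in Subsection \ref{ss21}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Throughout, $b^2=\sigma_0^2\asymp\theta$. We treat the interior of the window and its two ends separately.

\emph{The interior.}
Let $\theta+C_0\le n\le c^\star\theta-C_0$.
By Remark \ref{rem:roots}, $\rho(x)\le-c_2(c^\star-x)$ on $[1,c^\star]$ for some $c_2>0$. Hence
\[
\rho_3\le-\frac{c_2C_0-O(1)}\theta,\qquad q-p=\frac{n-\theta}{n+\theta}\ge\frac{C_0}{4\theta}.
\]
If $C_0$ is a large absolute constant, Lemmas \ref{lem:three}-(i) and \ref{lem:crit}-(ii) show that $n$ is a descent.

\emph{The left end.}
Let $n=\theta+u$ with $u$ bounded.
By Lemma \ref{lem:cum}-(i), both $\rho_3$ and $\rho_4$ equal $-r+O(b^{-2})$, and $r>0$.
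So $\Delta=D^-$ and $\hat\Delta=\hat D^-$. In this part of the proof, all symbols refer to the reflected sums.
Up to $O(b^{-2})$,
\[
\lambda=\frac{1+r}2=\frac1{8\ell(1)},\qquad\beta=-\frac{u_-}6,\qquad m-a-\frac12=-\frac43\ell(1)u_-.
\]
The new summand satisfies $q-p=-u\ell(1)/(2b^2)+O(b^{-4})$.
Its fourth cumulant is $-1/8+O(b^{-2})$, and its fifth central moment is $O(b^{-2})$.

Here $L(k)={\rm E}[H(k-\xi)]-{\rm E}[H(k-G)]$, and we take two more terms in its Taylor expansion.
For $k\in W$ we have $H^{(4)}(k-p)=3\phi_0(k-a-\frac12)b^{-5}+O(b^{-7})$.
Also $H^{(5)}=O(b^{-5})$ and $H^{(6)}(y)=O(|y-a|b^{-7})$. Hence
\begin{align}
L(k)&=-\frac{\phi_0}{b^5}\Big\{\frac{\ell(1)u}{48}+\frac{k-a-1/2}{64}+O(b^{-2})\Big\}\nonumber\\
&=-\frac{\phi_0}{b^5}\Big\{\frac{\ell(1)(u-u_-)}{48}+\frac{k-m}{64}+O(b^{-2})\Big\}.\label{Lleft}
\end{align}
Suppose that $n$ is not a descent. By \eqref{rec}, some $k\in W$ satisfies
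\[
0\le q\{D-e(k)\}+p\{D-e(k-1)\}\le L(k)=O(b^{-5}).
\]
Then $e(k)-e(k-1)=O(b^{-5})$, so $k-m=O(b^{-2})$ by \eqref{diff}.
Since $L(k)\ge0$, \eqref{Lleft} forces $u\le u_-+O(b^{-2})$. This proves (i) at the left end.

For the converse, fix $u_0<u_-$ and $0<\delta<u_--u_0$, and regard $\theta=n-u$ as a function of $u$.
By Lemma \ref{lem:cum}-(ii),
\[
m=n(1-\log2)+\ell(1)u+{\rm const}+O(1/n).
\]
Since $\log2$ is irrational, there is a sequence of $n$ along which the value of $m$ at $u_0$ is within $o(1)$ of an integer $k$.
By \eqref{diff}, $e(k)-e(k-1)$ then has opposite signs at $u_0-\delta$ and $u_0+\delta$.
It is continuous in $\theta$, so it vanishes at some intermediate $u$.
There $k-m=O(b^{-2})$, and concavity on $W$ gives $e(k)=e(k-1)=D$.
Thus $\hat D\ge D+L(k)>D$ by \eqref{Lleft}.
Taking $u_0$ close to $u_-$ proves the first assertion of (ii).

\emph{The right end.}
Let $n=c^\star\theta+u$ with $u$ bounded.
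In this part, $q$ and $p$ denote the limits $q_\star$ and $1-q_\star$, and $z=(q-p)/3$. All $o(1)$ terms are uniform in $u$.
Since $\ell(c^\star)=q^2$, Lemma \ref{lem:cum} gives
\[
\kappa_3=pq(q-p)(u-\tfrac12)+o(1),\qquad\rho_4\to1-2q,\qquad\rho_5\to4q-6q^2.
\]
Consequently,
\[
h^\pm\to\frac12,\qquad\lambda^\pm\to\frac12,\qquad\frac{\beta^\pm}{\lambda^\pm}\to\frac1{12}-\frac q2,\qquad\gamma^+-\gamma^-\to\frac{3q^2-2q}{10}.
\]
Lemmas \ref{lem:max} and \ref{lem:step} apply with both signs.
Since $q>p$, we have $\hat D^-<D^-\le\Delta$.
Thus $\hat\Delta-\Delta$ has the sign of $\min(\hat D^+-D^+,\hat D^+-D^-)$.

Let $t\in[-\frac12,\frac12]$ be congruent to $\mu_0+\frac7{12}-\frac q2$ modulo one.
By Lemma \ref{lem:step} and \eqref{Dexp}, these two differences, multiplied by $b^3/\phi_0$, equal $I(t)+o(1)$ and $J(u,t)+o(1)$, where
\begin{align*}
I(t)&=\frac{pq}2\{z-T_p(t)\},\\
J(u,t)&=I(t)+pqz\Big(u-\frac12\Big)+\frac{3q^2-2q}{10}-\frac14\Big(\frac12-|t|\Big)^2+\frac14\dist{t+q-\tfrac23}^2 .
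\end{align*}
The function $I$ is positive on $(-pz,qz)$ and negative outside the closure of this interval.
On the closure, $|t+q-\frac23|<\frac12$ and $pqT_p(t)=\{|t|-(q-p)t\}/2$. Substituting, we obtain
\begin{align}
J(u,t)&=pqzu+\frac{3q^2-2q}{10}-\frac1{16}+\frac14\Big(q-\frac23\Big)^2+\Big(q-\frac7{12}\Big)t\nonumber\\
&=pqz(u-u_+)+\Big(q-\frac7{12}\Big)(t-qz)\qquad(-pz\le t\le qz).\label{Jright}
\end{align}
Note that $q>7/12$.
If $u\le u_+-\varepsilon$, the continuous function $\min(I,J)$ is negative for every $t$, and by compactness it is bounded away from zero.
Hence $n$ is a descent for large $\theta$. This completes the proof of (i).

If $u>u_+$, then \eqref{Jright} shows that $I$ and $J$ are both positive on an interval of values of $t$ just below $qz$.
We must show that this interval is visited.
The number $q$ satisfies $1-q={\rm e}^{-q-q^2}$.
It is therefore transcendental, because the exponential of a nonzero algebraic number is transcendental (Hermite--Lindemann).

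Fix $u>u_+$ and take $\theta=(n-u)/c^\star$.
Since $\log(1+c^\star)/c^\star=1-q^2$, Lemma \ref{lem:cum}-(ii) gives
\[
\mu_0=(1-q^2)n+{\rm const}+o(1).
\]
As $1-q^2$ is irrational, $t$ visits every interval infinitely often. This proves the second assertion of (ii).

For (iii), choose a closed interval $A$ of positive length on which $I$ and $J(3,\cdot)$ are positive. Recall that $J$ increases with $u$.
Since $p$ is irrational, there is an integer $j_0$ such that, for every $t_0$, one of the points $t_0+jp$, $0\le j\le j_0$, lies in the middle third of $A$ modulo one.
Given $\theta$, the value of $t$ at $n=\lceil c^\star\theta+3\rceil+j$ is $t_0+jp+o(1)$ modulo one, with $t_0$ independent of $j$.
For large $\theta$, one of these $n$ is therefore an ascent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $x=n/\theta$. By Remark \ref{rem:roots}, $g(x)\le-c_3\min(1,x-c^\circ)$ for $x\ge c^\circ$, with an absolute $c_3>0$.
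Under the hypotheses, $b^2\ge C-O(1)$ and
\[
b^2(x-c^\circ)=\ell(x)(n-c^\circ\theta)\ge\ell(c^\circ)C.
\]
Since $1+2s-\rho_3$ is positive and bounded, Lemma \ref{lem:three}-(ii) gives $z\le-C_Mb^{-2}$ when $C$ is large.
Lemma \ref{lem:crit}-(ii) completes the proof.
\end{proof}

\subsection{Proof of the result in Subsection \ref{ss22}}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $d$ denote $d_X$ or $d_Y$, extended by its limits at $0$ and $\infty$.
These are $d_X(0)=d_X(\infty)=d_Y(0)=1/6$ and $d_Y(\infty)=0$.
Put $c=\infty$ in Case A and $c=0$ in Case C1. Every claimed limit is then $\int_0^1d(cx)\,dx$.

Fix $\delta>0$. Discard the $n\le\delta N$ and, in Case B, the $n$ with $|n/N-c^\star/c|<\delta$.
On the remaining range, $b\to\infty$ uniformly and $|\nu|$ is bounded away from zero, so Lemma \ref{lem:crit}-(iii) is available.

By Lemma \ref{lem:cum}-(i),(ii) and $\theta\to\infty$, the quantities $s$, $w$, $\rho_3$, $\rho_4$ and $a-\mu_T$ are uniformly within $o(1)$ of functions of $n/\theta$ that are continuous on $[0,\infty]$.
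Hence $p$, $z$ and $\bar m-\mu_T$ are uniformly within $o(1)$ of continuous functions of $n/N$ on the remaining range.
By Lemma \ref{lem:three}, $z_+=d(cn/N)+o(1)$.

Divide the range into finitely many blocks $x_1N<n\le x_2N$, on each of which these functions vary by less than $\delta$.
On such a block, Lemma \ref{lem:crit}-(iii) provides two fixed arcs, both of length $d(cx_1)+O(\delta)$, with the following property for large $N$.
Every $n$ with $\mu_T$ in the first arc modulo one is an ascent, and every ascent has $\mu_T$ in the second.
By Lemma \ref{lem:equi}, the proportion of ascents in the block is $d(cx_1)+O(\delta)+o(1)$.
Summing over the blocks and letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of the result in Subsection \ref{ss23}}

\begin{proof}[Proof of Theorem \ref{thm4}]
The sum of $1/n$ over $x\le\theta\log n\le x+y$ tends to $y/\theta$ as $x\to\infty$.
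Hence, if $\bar m-\theta\log n$ converges, the set of $n$ for which $\bar m$ lies in a given arc modulo one has logarithmic density equal to the length of the arc.

(i) By Lemma \ref{lem:cum}-(iii), $\rho_j=1+O(1/\log n)$. Thus $\omega=1$ and, up to $O(1/\log n)$,
\[
p=0,\qquad\lambda=1,\qquad\beta=-\tfrac5{12},\qquad z=\tfrac16,\qquad\bar m=\mu_0+\tfrac1{12}.
\]
Lemma \ref{lem:crit}-(iii) gives the description of the ascents, and their density follows.

To prove \eqref{recover}, note that $h=2/3+({\rm const}+o(1))/\sigma_0^2$. So \eqref{Dexp} reads
\[
\frac{\Delta^X_{n,\theta}}{\phi_0}=\frac2{3\sigma_0}+\frac{{\rm const}-\frac12\dist{\mu_0-\frac5{12}}^2+o(1)}{\sigma_0^3}.
\]
For $n'\ge n$, put $y=\theta\log(n'/n)$. Between $n$ and $n'$, the mean and the variance both increase by $y+o(1)$.
The expansion shows that $\Delta^X_{n',\theta}\ge\Delta^X_{n,\theta}$ is possible only for bounded $y$.
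For bounded $y$ it gives, with $x=\mu_0-\frac5{12}$,
\[
\frac{\sigma_0^3}{\phi_0}\big(\Delta^X_{n',\theta}-\Delta^X_{n,\theta}\big)=-\frac y3+\frac{\dist x^2-\dist{x+y}^2}2+o(1).
\]
For $y\ge1/2$, the main term is at most $-1/24$.
For $0\le y\le1/2$, the inequality $\dist{x+y}\ge(\dist x-y)_+$ bounds it by $y(1-3y)/6$, with equality when $\dist x=1/2$.
Since $x\to\infty$ with increments tending to zero, $\dist x\to1/2$ along a subsequence.
The upper limit of the largest admissible $y$ is therefore $1/3$, which is \eqref{recover}.

(ii) This follows from Theorem \ref{thm2}.

(iii) By Lemma \ref{lem:three}-(iii), $\nu\to\frac16+\theta\psi(\theta)$ and $\eta\to\frac16$.
If $\theta<\theta^\circ$, then $\omega=-1$, and Lemma \ref{lem:crit}-(ii) shows that all large $n$ are descents.
If $\theta>\theta^\circ$, then $\omega=1$, $\lambda\to1+\theta\psi(\theta)>5/6$, and $\bar m-\theta\log n$ converges.
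By Lemma \ref{lem:crit}-(iii), the logarithmic density of the ascents is $\lim z=1/\{6+6\theta\psi(\theta)\}$.

Let finally $\theta=\theta^\circ$. Then $s=\frac16+O(1/n)$ and $h^\pm\to\frac12$, so we must compare the second terms in \eqref{Dexp}.
Let $w_\infty\ge5/6$ be the limit of $w$. Since $\kappa_3\le\kappa_2$,
\[
b^2(h^--h^+)=\frac{b^2-\kappa_3}3+o(1)\ge\frac{w_\infty}3+o(1).
\]
We have $\alpha^+\to\frac13$, $\alpha^-\to\frac23$ and $\rho_j^\pm\to(\pm1)^j$. Substitution gives
\[
\lambda^+\to\frac56,\qquad\lambda^-\to\frac16,\qquad\gamma^--\gamma^+\to\frac{71}{1620}-\frac{w_\infty}3,
\]
\[
\beta^+\to\frac{w_\infty}2-\frac{19}{72}>0,\qquad\beta^-\to\frac{w_\infty}2+\frac5{72}.
\]
In particular, $(\beta^-)^2/\lambda^->(\beta^+)^2/\lambda^+$ for large $n$. As $\dist\cdot\le1/2$, \eqref{Dexp} yields
\[
\frac{b^3}{\phi_0}(D^--D^+)\ge\frac{71}{1620}-\frac1{48}+o(1)>0.
\]
Thus $\Delta^Z_{n,\theta}=D^-$ for all large $n$.
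Since $\eta^-\to-1/6$, Lemma \ref{lem:step} shows that all large $n$ are descents.
\end{proof}

\section{Concluding remarks}

Whether a larger sample improves the normal approximation to $K$ depends on both the ratio $n/\theta$ and the standardization.
For fixed $\theta$, the exact moments are the only one of the three choices that never gives eventual monotonicity.

Lemma \ref{lem:max} also gives $\Delta=\phi_0(\frac12+|\nu|)/b+O(b^{-3})$, a uniform version of Esseen's formula for i.i.d.\ lattice sums \cite{Es56}.
In particular, $\Delta^X_{n,\theta}\asymp\Delta^Y_{n,\theta}\asymp1/\sigma_0$ whenever $\sigma_0\to\infty$, which covers the two decay rates left open in \cite{Ts19}.

We have not computed how large $\theta$ must be in Theorem \ref{thm1}, or how large $n$ must be in Theorem \ref{thm4}.
It would be interesting to know whether $\Delta^Z_{n,1}$ decreases for every $n\ge2$.

\appendix
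\section{A uniform lattice expansion}

The following expansion is of Esseen's type \cite{Es45}.
We include a proof because uniformity over all Bernoulli sums is needed.

\begin{lem}\label{lem:edge}
In the setting of Subsection \ref{ss31}, $\rho_3,\ldots,\rho_6$ are bounded and, uniformly in $k\in\mathbb Z$,
\[
e(k)=\sum_{j=1}^4b^{-j}f_j\Big(\frac{k-a}b\Big)+O(b^{-5}).
\]
Each $f_j/\phi$ is a polynomial of bounded degree with bounded coefficients.
The functions $f_1,f_3$ are even, $f_2,f_4$ are odd, and
\[
f_1(x)=\Big(h-\frac{\rho_3x^2}6\Big)\phi(x),\qquad f_2'(0)=\phi_0\beta,\qquad f_3(0)=\phi_0\gamma.
\]
\end{lem}

\begin{proof}
For a Bernoulli variable $\xi$ with mean $p$ and complex $|v|\le1$, we have $|{\rm E}[{\rm e}^{v(\xi-p)}]-1|\le pq\le1/4$.
Hence $\log{\rm E}[{\rm e}^{v(S-\kappa_1)}]$ is analytic and bounded by $2\kappa_2$ on the unit disc.
Cauchy's estimates bound $\rho_3,\ldots,\rho_6$. They also show that the Taylor remainder after order six is $O(b^2|v|^7)$ for $|v|\le1/2$.

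We use the identities
\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin((j+\frac12)t)}{2\sin(t/2)}\,dt=\frac{\sgn(j+\frac12)}2\quad(j\in\mathbb Z),\qquad
\frac1{2\pi}\int_{\mathbb R}\frac{\sin tx}t\,{\rm e}^{-t^2/2}dt=\Phi(x)-\frac12.
\]
Taking $j=k-S$ and $x=(k-a)/b$, we obtain
\begin{equation}\label{inv}
e(k)=\frac1{2\pi}\int_{-\pi b}^{\pi b}{\rm Im}\big[{\rm e}^{{\rm i}tx}\{R({\rm i}t/b)-1\}\big]{\rm e}^{-t^2/2}\frac{dt}t+O({\rm e}^{-b^2}),
\end{equation}
where
\[
R(v)=\frac v{1-{\rm e}^{-v}}\,{\rm E}[{\rm e}^{-v(S-a)}]\,{\rm e}^{-b^2v^2/2}.
\]
For $|t|\le b^{1/3}$, put $\zeta={\rm i}t$ and $\epsilon=(|t|+|t|^3)/b\le2$.
Then $\log R(\zeta/b)=\sum_{j=1}^4b^{-j}Q_j(\zeta)+O(\epsilon^5)$, where
\begin{align*}
Q_1&=\alpha\zeta-\frac{\rho_3\zeta^3}6,&Q_2&=-\Big(\frac1{24}+\frac w2\Big)\zeta^2+\frac{\rho_4\zeta^4}{24},\\
Q_3&=-\frac{\rho_5\zeta^5}{120},&Q_4&=\frac{\zeta^4}{2880}+\frac{\rho_6\zeta^6}{720}.
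\end{align*}
Since $b^{-j}Q_j(\zeta)=O(\epsilon^j)$, exponentiation gives
\[
R(\zeta/b)-1=\sum_{j=1}^4b^{-j}P_j(\zeta)+O(\epsilon^5).
\]
Here $P_j$ is a real polynomial without constant term that has the parity of $j$, and
\[
P_1=Q_1,\qquad P_2=Q_2+\tfrac12Q_1^2,\qquad P_3=Q_3+Q_1Q_2+\tfrac16Q_1^3.
\]
The remainder contributes $O(b^{-5})$ to \eqref{inv}.

From $|q+p{\rm e}^{{\rm i}t}|^2=1-4pq\sin^2(t/2)$ we get, for $|t|\le\pi b$ and large $b$,
\[
|R({\rm i}t/b)|\,{\rm e}^{-t^2/2}\le\frac\pi2\exp\Big(-2\kappa_2\sin^2\frac t{2b}\Big)\le\frac\pi2{\rm e}^{-t^2/10}.
\]
The range $|t|>b^{1/3}$ is therefore negligible, and the polynomial terms may be integrated over $\mathbb R$.
A monomial $\zeta^l$ with $l\ge1$ contributes $\Phi^{(l)}(x)$. Thus $f_j=P_j(d/dx)\Phi$.
The stated values follow from $\Phi^{(2l+1)}(0)=(-1)^l(2l-1)!!\,\phi_0$.
\end{proof}

\section{Equidistribution of the approximate mean}

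We use two classical bounds for $\Sigma=\sum_{n\in U}{\rm e}^{2\pi{\rm i}f(n)}$, where $f$ is real and smooth on an interval $U$; see \cite[Theorems 2.1 and 2.2]{GK}.
If $f'$ is monotone and $\dist{f'}\ge\delta>0$, then $\Sigma=O(1/\delta)$ (Kusmin--Landau).
If $0<\delta\le|f''|\le B\delta$, then $\Sigma=O(B|U|\delta^{1/2}+\delta^{-1/2})$ (van der Corput).

\begin{lem}\label{lem:equi}
Let $N,\theta\to\infty$ in Case A, B or C1, and fix $0<x_1<x_2\le1$.
Then the points $\theta\log(1+n/\theta)$, $x_1N<n\le x_2N$, become uniformly distributed modulo one.
\end{lem}

\begin{proof}
Fix a positive integer $l$ and let $f(x)=l\theta\log(1+x/\theta)$, so that $f'(x)=l\theta/(\theta+x)$ is monotone.
In Case A, $\dist{f'}\asymp\theta/N$, and $\Sigma=O(N/\theta)$.
In Case C1, $\dist{f'}=l-f'\asymp N/\theta$, and $\Sigma=O(\theta/N)$.
In Case B, $|f''|\asymp1/N$, and $\Sigma=O(\sqrt N)$.
In each case $\Sigma=o(N)$, and Weyl's criterion applies.
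\end{proof}

\end{document}
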